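\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\mathbf{a}}

\title{Seven Randomized Hadamard Transforms Fool Every Low-Degree Test,\\ and Six Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantizers routinely substitute a few randomized Hadamard transforms (RHTs) for a uniform random rotation (URR). Two RHTs are known to approximate the law of one coordinate of one rotated vector, and three the law of a fixed block. A deployed system, however, applies one rotation to a whole dataset, so its behavior depends on the entire $d\times d$ matrix. We show that exactly seven RHTs are needed for this matrix to pass for a URR under all low-degree statistics. For $k\ge7$, every polynomial of degree at most $\frac1{20}d^{1/2-2/(k-2)}$ in the $d^2$ entries has the same mean under $k$ RHTs as under a URR, up to $\mathcal O_k(d^{-(k-6)/2})$ times its own standard deviation. This rate is tight. Six RHTs are detected by an explicit quartic polynomial with probability above $0.91$ for large $d$.

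Rare sign patterns prevent such a bound at degree $\sqrt d$. We show that they can be discarded: for every $\delta>0$, a constant number of RHTs, conditioned on an event of probability $1-\mathcal O(d^{-2})$, fools all polynomials of degree $d^{1-\delta}$. The exponent $1$ is optimal for any rotation generated from $\mathcal O(d)$ random bits.

Finally, we transfer these guarantees to joint statistics of an arbitrary dataset that is rotated, slightly dithered, and quantized with an arbitrary block codebook.
\end{abstract}

\section{Introduction}

Many quantizers begin by multiplying their input by a uniform random rotation (URR), which turns every unit vector into a uniform point on the sphere~\cite{drive,rabitq}. A URR costs $\Theta(d^2)$ operations per vector. Implementations therefore use a few randomized Hadamard transforms (RHTs)~\cite{ac,andoni}, each of which costs $\mathcal O(d\log d)$ operations and $d$ random bits.

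Ben-Basat, Kuszmaul, Mitzenmacher, Portnoy and Vargaftik~\cite{source} showed that the number of RHTs needed depends on how much of the output is examined. Two suffice for one coordinate of one vector. Two can leave a pair of coordinates strongly dependent, while three suffice for any fixed block. They ask what further independence a fourth RHT provides.

The natural end of this progression is the whole matrix. An index or a weight tensor contains many vectors that share one rotation, and once they span $\R^d$ their images determine it. A statistic of such a dataset can add up many small discrepancies, each invisible in a single block. Since a constant number of RHTs fills $d^2$ entries from $\mathcal O(d)$ bits, it is not evident that any constant is enough.

In this paper, we show that a constant is enough and find it. We use the low-degree advantage~\cite{hopkins,kwb}, a standard measure of how well efficient statistics can tell two distributions apart. It is the largest shift in the mean of a polynomial of the entries, measured in standard deviations of that polynomial under a URR. The polynomial may be designed with full knowledge of the Hadamard structure. We find that the dependence identified in~\cite{source} remains visible through six RHTs when it is summed over the whole matrix. After seven, no low-degree polynomial sees this or any other defect.

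The closest earlier result concerns a different rotation. Vaikuntanathan and Zamir~\cite{vz} conjectured that $d\operatorname{polylog}d$ steps of Kac's walk are computationally indistinguishable from a URR. Pillai, Smith and Vaikuntanathan~\cite{psv} proved indistinguishability by polynomials of polylogarithmic degree. We reach degree $d^{1-\delta}$ with $\mathcal O_\delta(d\log d)$ operations. Other recent results on RHTs treat one rotated vector~\cite{zm,dash} or norm preservation~\cite{sx}. Alternating between two bases is also a known route to approximate unitary designs~\cite{hl,nhkw}. Those analyses bound one spectral gap for the $t$-th tensor power, so their number of rounds grows with $t$. Our main estimate is a contraction that improves exponentially with the degree. Klartag~\cite{klartag} used a contraction of this kind for spherical harmonics, with signs flipped in a uniformly random basis.

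We prove the following results (see also Table~\ref{tab}).
\begin{itemize}
\item \textbf{Whole-Matrix Universality (7-RHT):} For $k\ge7$, the advantage at any degree between $4$ and $\frac1{20}d^{1/2-2/(k-2)}$ is $\Theta_k(d^{-(k-6)/2})$ (Theorems~\ref{thm:seven} and~\ref{thm:six}).
\item \textbf{Application to Quantized Datasets:} With a polynomially small dither, the bound extends to discontinuous statistics of the codes of arbitrarily correlated inputs (Theorem~\ref{thm:data}).
\item \textbf{An Explicit Test (6-RHT):} A quartic polynomial detects six RHTs with error at most $3/35+o(1)$, and five or fewer with error $\mathcal O(1/d)$ (Theorem~\ref{thm:six}).
\item \textbf{Nearly Optimal Degree:} After an unlikely set of signs is discarded, a constant number of RHTs fools degree $d^{1-\delta}$ (Theorem~\ref{thm:high}).
\end{itemize}

These results are asymptotic, and their constants are not optimized. A small advantage is evidence for computational indistinguishability, but does not imply it~\cite{cl}. Here the entries of $k$ RHTs lie in $d^{-k/2}\mathbb Z$, so such indistinguishability could hold only after rounding or adding noise.

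\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
RHTs & What is examined & Comparison with a URR\\
\midrule
$2$~\cite{source} & one coordinate of one vector & distance $\mathcal O(d^{-1/2})$\\
$3$~\cite{source} & a fixed block of one vector & distance $\mathcal O(d^{-1/2})$\\
$\le5$ \textbf{(new)} & whole matrix, degree $4$ & detected with error $\mathcal O(1/d)$\\
$6$ \textbf{(new)} & whole matrix, degree $4$ & detected with error below $0.09$\\
$7$ \textbf{(new)} & whole matrix, degree $d^{1/10}/20$ & advantage $\Theta(d^{-1/2})$\\
$\mathcal O_\delta(1)$ \textbf{(new)} & whole matrix, degree $d^{1-\delta}$ & advantage $\le1/d$ after conditioning\\
\bottomrule
\end{tabular}
\caption{What a given number of RHTs achieves for large $d$.}
\label{tab}
\end{table}

\section{Notations and definitions}

\textbf{Rotations.} Let $d=2^m$. Coordinates are indexed by $\F=\{0,1\}^m$, with bitwise addition $\oplus$. The normalized Hadamard matrix is $H_{xy}=d^{-1/2}(-1)^{x\cdot y}$, so $H^2=I$. A composition of $k$ RHTs is $R_k=HD_k\cdots HD_1$, where the $D_i$ are independent diagonal matrices of uniform signs. A URR $U$ is Haar distributed on $O(d)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

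\medskip\noindent\textbf{Low-degree advantage.} For a random orthogonal matrix $R$, let
\[
\Adv_t(R)=\sup\bigl\{|\E f(R)-\E f(U)|:\ \deg f\le t,\ \Var f(U)\le1\bigr\},
\]
where $f$ ranges over real polynomials in the $d^2$ entries. The advantage is convex in the law of $R$, and is unchanged when $R$ is multiplied by a fixed orthogonal matrix. Hence additional independent RHTs never increase it. If $\deg f\le t$, then
\begin{equation}\label{eq:transfer}
\E f(R)\le(1+\Adv_t(R))\,(\E f(U)^2)^{1/2}.
\end{equation}

\noindent\textbf{Even words.} A tensor of order $j$ is a function of words $u\in\F^j$. A word is \emph{even} if each letter occurs an even number of times. The operator $P=\E D^{\otimes j}$ restricts a tensor to the even words. For $J\subseteq[j]$, the projection $P_J$ keeps the words whose subword on $J$ is even.

\medskip\noindent\textbf{Traceless tensors.} Let $\Omega_{ab}$ project positions $a,b$ onto the unit vector $d^{-1/2}\sum_xe_x\otimes e_x$. A tensor is \emph{traceless} if every $\Omega_{ab}$ annihilates it. The orthogonal projection $\Pi$ onto the traceless tensors commutes with $W^{\otimes j}$ for every $W\in O(d)$, and so with $P$. We define
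\[
A_j(W)=P\,\Pi\,W^{\otimes j}P,
\]
which is zero for odd $j$.

\medskip\noindent\textbf{Elementary bounds.} For even $n$ and unit vectors $x,y$,
\begin{equation}\label{eq:elem}
(n/e)^{n/2}\le(n-1)!!\le(n/2)^{n/2},\qquad \E\langle y,Ux\rangle^n\le(n-1)!!\,d^{-n/2}.
\end{equation}

\section{Composing Seven RHTs}

We first express the advantage through the operators $A_j$, and then bound their norms.

\subsection{From polynomials to traceless tensors}

We rely on the following classical description of tensor representations.

\medskip\noindent\textbf{Weyl's decomposition} (see~\cite[Chapter 10]{gw}). Let $j<d/2$. Under $O(d)$ and permutations of the positions, the traceless tensors of order $j$ decompose as $\bigoplus_{\lambda}V_\lambda\otimes S_\lambda$, over the partitions $\lambda$ of $j$. The $S_\lambda$ are the irreducible representations of the symmetric group. The $V_\lambda$ are absolutely irreducible, and are pairwise inequivalent over all $|\lambda|<d/2$. The remaining tensors of order $j$ form a sum of copies of $V_\lambda$ with $|\lambda|\in\{j-2,j-4,\dots\}$. Each $V_\lambda$ lies in the $GL(d)$-module of shape $\lambda$, so the hook-content formula gives $\dim V_\lambda\le\dim S_\lambda\cdot(d+j)^j/j!$.

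\begin{lemma}[Advantage of a product]\label{lem:parseval}
Let $n\ge2$, fix $W_1,\dots,W_n\in O(d)$, and let $R=W_nD_n\cdots W_1D_1$. For $t<d/2$,
\[
\Adv_t(R)^2\le\sum_{1\le j\le t}\frac{(d+j)^j}{j!}\,\bigl\|A_j(W_{n-1})\cdots A_j(W_1)\bigr\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $\rho_\lambda$ be the orthogonal matrix representing $O(d)$ on $V_\lambda$. By Weyl's decomposition and Schur orthogonality, the entries of $\sqrt{\dim V_\lambda}\,\rho_\lambda$ with $|\lambda|\le t$ are an orthonormal basis for the polynomials of degree at most $t$ on $O(d)$. Thus
\[
\Adv_t(R)^2=\sum_{1\le|\lambda|\le t}\dim V_\lambda\,\|\E\rho_\lambda(R)\|_F^2
\le\sum_{1\le j\le t}\frac{(d+j)^j}{j!}\,\|\E R^{\otimes j}\Pi\|_F^2 .
\]
By independence, $\E R^{\otimes j}\Pi=W_n^{\otimes j}A_j(W_{n-1})\cdots A_j(W_1)$.
\end{proof}

\subsection{Damping by one RHT}

The weight $(d+j)^j$ in Lemma~\ref{lem:parseval} grows exponentially with $j$. A constant number of RHTs can offset it only if each of them gains a power of $d$ per unit of degree.

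\begin{theorem}[Damping by one RHT]\label{thm:damp}
We have $A_2(H)=0$, and for every even $j$,
\[
\|A_j(H)\|\le\Bigl(\frac{2ej}{\sqrt d}\Bigr)^{j/4}.
\]
\end{theorem}

\begin{proof}
The bound is trivial if $j^2>d$, so assume $j^2\le d$ when proving it. Let $v$ be traceless and supported on even words, and let $w=H^{\otimes j}v$. We must bound $\|Pw\|$.

\medskip\noindent\textbf{Step 1: A nonnegative kernel.}
Let $E_{ab}$ keep the words with $u_a=u_b$. Every even word is constant on the pairs of some perfect matching $\pi$ of $[j]$, so $P\preceq\sum_\pi\prod_{ab\in\pi}E_{ab}$. Since $w$ is traceless,
\[
\|Pw\|^2\le\sum_\pi\Bigl\langle w,\prod_{ab\in\pi}(E_{ab}-\Omega_{ab})w\Bigr\rangle .
\]
On two positions, the entry of $H^{\otimes2}E_{12}H^{\otimes2}$ at $(x,y),(x',y')$ is $d^{-1}\mathbf 1[x\oplus y=x'\oplus y']$. The same entry of $H^{\otimes2}\Omega_{12}H^{\otimes2}=\Omega_{12}$ is $d^{-1}\mathbf 1[x\oplus y=x'\oplus y'=0]$. Therefore
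\begin{equation}\label{eq:kernel}
\|Pw\|^2\le d^{-j/2}\sum_{u,u'\text{ even}}K(u,u')\,v(u)v(u'),
\end{equation}
where $K(u,u')$ counts the matchings $\pi$ with $u_a\oplus u_b=u'_a\oplus u'_b\ne0$ for all $ab\in\pi$. For $j=2$ this kernel vanishes on even words, so $A_2(H)=0$.

\medskip\noindent\textbf{Step 2: Weighted row sums.}
Fix an even word $u$, and let $n_x$ be the multiplicity of the letter $x$ in $u$. Let $N(u)=\prod_x(n_x-1)!!$ be the number of matchings on whose pairs $u$ is constant. The sum $\sum_{u'}K(u,u')N(u')$ counts triples $(\pi,\tau,u')$ in which $\pi$ is as in Step 1 and $u'$ is constant on the pairs of $\tau$.

The union $\pi\cup\tau$ splits into alternating cycles. No cycle has length two, since $u'$ is constant on $\tau$-pairs and nonconstant on $\pi$-pairs. The letters of $u'$ on a cycle sum to zero, and hence so do those of $u$. Call $(\pi,\tau)$ \emph{admissible} if each cycle has length at least four and the letters of $u$ on it sum to zero. An admissible pair has $c\le j/4$ cycles. It has at most $d^c$ extensions $u'$, because one letter of $u'$ determines the others on its cycle.

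\medskip\noindent\textbf{Step 3: Counting admissible pairs.}
Put $n(a)=n_{u_a}$, and order the positions so that $n(a)$ is nonincreasing. Write each cycle starting at its earliest position and leaving along $\pi$. List the cycles in order of their starting positions. This list determines $(\pi,\tau)$. There are at most $2^{j/2}$ sequences of cycle lengths. Fix one, with $c$ cycles.

Generate a list at random as follows. Start each cycle at the earliest unused position. Draw its interior positions independently and uniformly from $[j]$. Draw its last position uniformly from those carrying the letter that makes the cycle sum to zero. Abort if there is no such position or if a position repeats. Each admissible pair with the chosen lengths is generated with probability $j^{-(j-2c)}\prod_{\text{cycles}}n(\text{last})^{-1}$. In each cycle $n(\text{last})\le n(\text{first})$, so by~\eqref{eq:elem},
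\[
\prod_{\text{cycles}}n(\text{last})\le\prod_{a=1}^jn(a)^{1/2}=\prod_xn_x^{n_x/2}\le e^{j/2}N(u).
\]
Thus there are at most $j^{j-2c}e^{j/2}N(u)$ such pairs.

\medskip\noindent\textbf{Step 4: The Schur test.}
Since $c\le j/4$ and $j^2\le d$, we have $j^{j-2c}d^c\le j^{j/2}d^{j/4}$. Hence
\[
\sum_{u'}K(u,u')N(u')\le(2ej\sqrt d)^{j/2}N(u).
\]
The kernel $K$ is symmetric and nonnegative, and $N$ is positive on even words. By the Schur test, $K$ has norm at most $(2ej\sqrt d)^{j/2}$ on even words. Substituting in~\eqref{eq:kernel} gives $\|Pw\|^2\le(2ej/\sqrt d)^{j/2}\|v\|^2$.
\end{proof}

\subsection{Low-degree advantage with seven RHTs}

\begin{theorem}[Seven RHTs suffice]\label{thm:seven}
Let $k\ge7$ and $\gamma=\frac12-\frac2{k-2}$. For every $t\le d^\gamma/20$,
\[
\Adv_t(R_k)\le C_k\,d^{-(k-6)/2},
\]
where $C_k$ depends only on $k$. In particular, $\Adv_t(R_7)=\mathcal O(d^{-1/2})$ for $t\le d^{1/10}/20$.
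\end{theorem}

\begin{proof}
Only even $j\ge4$ contribute to Lemma~\ref{lem:parseval}. There are at most $(j-1)!!\,d^{j/2}$ even words, and all entries of $H^{\otimes j}$ are $\pm d^{-j/2}$. Thus $\|A_j(H)\|_F^2\le((j-1)!!)^2\le j!$. We use this for one of the $k-1$ factors and Theorem~\ref{thm:damp} for the others. Since $j^2\le d$, we have $(d+j)^j\le e\,d^j$, and the $j$-th term is at most
\[
e\,d^j\Bigl(\frac{2ej}{\sqrt d}\Bigr)^{j(k-2)/2}=e\,(2ej\,d^{-\gamma})^{j(k-2)/2}.
\]
Now $2ej\,d^{-\gamma}\le1/2$ and $2\gamma(k-2)=k-6$. The term is therefore at most $e\,(2ej)^{2(k-2)}2^{4-j}d^{-(k-6)}$, and the sum over $j$ converges.
\end{proof}

\section{Applying the 7-RHT results to quantized datasets}\label{sec:data}

Let $x_1,\dots,x_N$ be arbitrary unit vectors. We apply one shared rotation $R$ and add a dither:
\[
y_i(R)=\sqrt d\,Rx_i+\sigma\xi_i,\qquad 0<\sigma\le1,
\]
where the $\xi_i$ are independent standard Gaussian vectors. A statistic is \emph{$q$-local} if it is a finite sum $F=\sum_\alpha F_\alpha$ of bounded measurable functions, each depending on at most $q$ of the $Nd$ coordinates of $y$. Write $\|F\|_*=\sum_\alpha\|F_\alpha\|_\infty$.

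\begin{theorem}[Codebook universality for datasets]\label{thm:data}
There are absolute constants $C,c>0$ such that the following holds. If $t\ge2$ and $\Adv_t(R)\le\varepsilon\le1$, then every $q$-local statistic satisfies
\[
\bigl|\E F(y(R))-\E F(y(U))\bigr|\le\varepsilon\cdot\sd F(y(U))+Cq\,e^{-c\sigma^2t/q^2}\|F\|_* .
\]
\end{theorem}

\noindent\textbf{Proof intuition.} Averaging over the dither makes each $F_\alpha$ so smooth that a polynomial of degree $t$ approximates it with exponentially small error. We add these polynomials before using the advantage, so the main term does not grow with their number. Appendix~\ref{app:data} has the details.

\medskip\noindent\textbf{Implications for shared rotations.} Take $R=R_7$, $\sigma/q\ge d^{-1/25}$ and $\|F\|_*\le d^{\mathcal O(1)}$. The mean of $F$ then moves by $\mathcal O(d^{-1/2})$ standard deviations, plus a term smaller than every power of $1/d$. For example, let $Q$ quantize blocks of $b$ coordinates with any bounded codebook, and let $N\le d^{\mathcal O(1)}$. The total error of the quantized Gram matrix,
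\[
\sum_{i,l}\bigl(d^{-1}\langle Q(y_i),Q(y_l)\rangle-\langle x_i,x_l\rangle\bigr)^2,
\]
is such a statistic with $q=4b$. The theorem also compares higher moments, since $F^p$ is $pq$-local and $\|F^p\|_*\le\|F\|_*^p$.

\section{The correlation bottleneck of six RHTs}\label{sec:six}

In~\cite{source}, the dependence between two output coordinates is governed by sums $\sum_xy_x^2y_{x\oplus\alpha}^2$ of an intermediate vector $y$. Their fourth-moment calculation can be recast as an exact eigenvalue relation for combinations of these sums.

Let $\mathcal G$ be the space of functions $g:\F\to\R$ with $g(0)=0$ and $\sum_xg(x)=0$. It has dimension $d-2$ and is preserved by $H$. For $g\in\mathcal G$, set $\phi_g(u)=(3d)^{-1/2}g(x\oplus y)$ if $u\in\F^4$ is an arrangement of $x,x,y,y$, and $\phi_g(u)=0$ otherwise. The tensor $\phi_g$ is symmetric and traceless, and $g\mapsto\phi_g$ is an isometry.

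\begin{lemma}[Quartic eigenvectors]\label{lem:eigen}
For $g\in\mathcal G$,
\begin{equation}\label{eq:chi}
(H^{\otimes4}\phi_g)(u)=\frac{\mathbf 1[u_1\oplus u_2\oplus u_3\oplus u_4=0]}{\sqrt3\,d}\sum_{a=2}^4(Hg)(u_1\oplus u_a).
\end{equation}
Consequently, $A_4(H)\phi_g=2d^{-1/2}\phi_{Hg}$.
\end{lemma}

\begin{proof}
The tensor $\sqrt{3d}\,\phi_g$ is the sum of $\sum_{x,y}g(x\oplus y)\,e_x\otimes e_x\otimes e_y\otimes e_y$ and its analogues for the other two pairings. The transform of the displayed term at $u$ is
\[
d^{-2}\sum_{x,y}(-1)^{x\cdot(u_1\oplus u_2)+y\cdot(u_3\oplus u_4)}g(x\oplus y)
=d^{-1/2}\,\mathbf 1[u_1\oplus u_2=u_3\oplus u_4]\,(Hg)(u_1\oplus u_2).
\]
This proves~\eqref{eq:chi}. On an arrangement of $x,x,y,y$, the sum in~\eqref{eq:chi} equals $2(Hg)(x\oplus y)$.
\end{proof}

Choose an orthonormal basis $g_1,\dots,g_{d-2}$ of $\mathcal G$ with $Hg_i=\epsilon_ig_i$ and $\epsilon_i=\pm1$, and write $\phi_i=\phi_{g_i}$. Our statistic pools all these eigenvectors. With $M=HR$ and $w=\sum_i\epsilon_i^{k-1}g_ig_i^\top$, it is
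\[
f_k(R)=\sum_i\epsilon_i^{k-1}\langle\phi_i,M^{\otimes4}\phi_i\rangle
=\frac1d\sum_{a,b,x,y}w_{a\oplus b,\,x\oplus y}\bigl(M_{ax}^2M_{by}^2+2M_{ax}M_{ay}M_{bx}M_{by}\bigr),
\]
and it can be evaluated in $\mathcal O(d^4)$ operations. Lemma~\ref{lem:eigen} gives
\[
\mu_k:=\E f_k(R_k)=(d-2)(2/\sqrt d)^{k-1}.
\]
The symmetric traceless tensors of order four form $V_{(4)}$, of dimension $\binom{d+3}4-\binom{d+1}2$. By Schur orthogonality, $f_k(U)$ has mean zero and variance
\[
\nu:=\frac{d-2}{\dim V_{(4)}}=\frac{24+\mathcal O(1/d)}{d^3}.
\]

\begin{theorem}[Six RHTs do not suffice]\label{thm:six}
For every fixed $k\ge1$,
\[
\Adv_4(R_k)^2\ge\frac{\mu_k^2}{\nu}=(1+\mathcal O(1/d))\,\frac{4^{k-1}}{24}\,d^{6-k}.
\]
Consider the test that answers ``RHT'' exactly when $f_k(R)>\mu_k/2$. Under each of the hypotheses $R=R_k$ and $R=U$, its error probability is $\mathcal O(1/d)$ if $k\le5$, and at most $3/35+o(1)$ if $k=6$.
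\end{theorem}

\noindent\textbf{Proof intuition.} The first claim was just established, and it shows that the rate in Theorem~\ref{thm:seven} is tight. At $k=6$, the two means are about $6.5$ standard deviations apart. It remains to show that the variance is not inflated under RHTs. This holds because $\phi_i\otimes\phi_l$ is almost an eigenvector in order eight, and Theorem~\ref{thm:damp} damps the residual. Appendix~\ref{app:six} has the details.

\section{Beyond degree $\sqrt d$: Conditioning on typical signs}\label{sec:high}

As $k$ grows, the exponent $\gamma$ in Theorem~\ref{thm:seven} approaches $1/2$. There are two obstacles to higher degrees.

\begin{lemma}[Two degree barriers]\label{lem:barrier}
Fix $k$.
(i) $\Adv_{\sqrt d}(R_k)\to\infty$ as $d\to\infty$.
(ii) If $R$ takes at most $2^{kd}$ values, then $\Adv_t(R)\ge2^{-kd}d^{t/2}-1$ for every even $t\le d$.
\end{lemma}

\begin{proof}
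(i) Let $x$ be the normalized indicator of a subspace of $\F$ of dimension $\lfloor m/2\rfloor$. Both $x$ and $Hx$ have at most $\sqrt{2d}$ nonzero entries, so $R_kx=H^kx$ with probability at least $2^{-k\sqrt{2d}}$. Take $f(R)=\langle H^kx,Rx\rangle^t$, with $t$ the largest even integer at most $\sqrt d$. By~\eqref{eq:elem}, $\E f(U)^2\le d^{-t/2}$. Now apply~\eqref{eq:transfer}.

(ii) Let $W$ be a most likely value of $R$, and take $f(R)=(\tr W^\top R)^t$. Then $\E f(R)\ge2^{-kd}d^t$. Also, $\E f(U)^2$ is the dimension of the invariant tensors of order $2t$. These are spanned by pairings, so $\E f(U)^2\le(2t-1)!!\le d^t$. Apply~\eqref{eq:transfer} again.
\end{proof}

The second barrier sets in at degree $\mathcal O(kd/\log d)$ and survives any conditioning. The first comes from very unlikely signs, and conditioning removes it.

\begin{theorem}[Nearly linear degree]\label{thm:high}
For every $\delta>0$ there is an integer $k$ with the following property. For all sufficiently large $d$, there is an event $\mathcal E$, determined by $D_1,\dots,D_k$ and of probability $1-\mathcal O_\delta(d^{-2})$, such that
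\[
\Adv_{d^{1-\delta}}(R_k\mid\mathcal E)\le1/d .
\]
\end{theorem}

\noindent\textbf{Proof intuition.} We raise the degree in stages. A typical \emph{fixed} draw of a URR damps traceless tensors of order $s$ by $(s/d)^{\Omega(s)}$, even for $s$ far above $\sqrt d$. Polynomials of degree $\mathcal O_\delta(s)$ certify this property. Hence a block of RHTs that fools this degree has the property too, with high probability. A deterministic splitting argument extends the damping from order $s$ to order $s(d/s)^{1/200}$. Composing several such blocks then fools this larger degree, and we repeat. Appendix~\ref{app:high} has the details.

\section{Conclusion}

The number of RHTs needed to imitate a URR stops growing as more of the rotation is examined. It is two for a coordinate and three for a block~\cite{source}, and it is seven for all low-degree statistics of the whole matrix. The threshold is set by one family of quartic correlations. A larger constant handles degrees almost as large as the number of random bits.

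Our value of $k$ in Theorem~\ref{thm:high} is $\exp(\mathcal O(\log^2(1/\delta)))$ as $\delta\to0$, and we do not know whether seven RHTs already suffice there. It also remains open whether any polynomial-time algorithm distinguishes $R_7$ from a URR when each entry is perturbed by Gaussian noise of standard deviation $0.01/\sqrt d$.

\appendix

\section{Deferred analysis for Section~\ref{sec:data}}\label{app:data}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Let $n\ge t/2$ be the largest even integer at most $t$, and put $\Lambda=\sqrt n/(e^2q)$. The left side of the theorem never exceeds $2\|F\|_*$. Taking $C$ large, we may therefore assume $\sigma\Lambda\ge1$.

\medskip\noindent\textbf{Step 1: A band-limited dither.}
Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Fix a smooth even function $\chi$ that is $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. Let $\kappa$ have Fourier transform $e^{-\sigma^2\omega^2/2}\chi(\omega/\Lambda)$. Rescale to $\sigma=1$ and use $\|h\|_1\le C_1(\|\hat h\|_2+\|\hat h'\|_2)$, which follows from Cauchy--Schwarz and Plancherel. This gives
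\[
\eta:=\|\kappa-\varphi\|_1\le C_2\,e^{-\sigma^2\Lambda^2/16}.
\]
As before, the theorem is trivial unless $q\eta\le1$. In that case $\|\kappa^{\otimes q}-\varphi^{\otimes q}\|_1\le2q\eta$ and $\|\kappa^{\otimes q}\|_1\le e$.

\medskip\noindent\textbf{Step 2: One local term.}
Suppose $\|F_\alpha\|_\infty=1$, and let $z\in\R^q$ collect the undithered coordinates on which it depends. The conditional mean of $F_\alpha$ given the rotation is $f_\alpha(z)$, where $f_\alpha=F_\alpha*\varphi^{\otimes q}$. Bernstein's inequality $\|\kappa^{(i)}\|_1\le\Lambda^i\|\kappa\|_1$ bounds every partial derivative of order $n$ of $F_\alpha*\kappa^{\otimes q}$ by $e\Lambda^n$. The Taylor polynomial $p_\alpha$ of degree $n-1$ of this function at zero therefore satisfies
\[
|f_\alpha(z)-p_\alpha(z)|\le2q\eta+e\,(\Lambda\|z\|_1)^n/n!.
\]
Under $U$, each coordinate has $\E z_i^{2n}\le n^n$ by~\eqref{eq:elem}. Under $R$, it has $\E z_i^n\le2n^{n/2}$ by~\eqref{eq:transfer}. Using $n!\ge(n/e)^n$, the error $f_\alpha-p_\alpha$ has norm at most $\zeta=2q\eta+2e^{1-n}$, both in $L^2$ under $U$ and in $L^1$ under $R$.

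\medskip\noindent\textbf{Step 3: Summing the terms.}
Restore the scale of each term, and put $f=\sum_\alpha f_\alpha$ and $p=\sum_\alpha p_\alpha$. Then $p$ has degree at most $t$ in the entries of the rotation, so
\[
|\E f(R)-\E f(U)|\le\varepsilon\sd p(U)+2\zeta\|F\|_*\le\varepsilon\sd f(U)+3\zeta\|F\|_* .
\]
Conditional expectation does not increase variance, so $\sd f(U)\le\sd F(y(U))$. Finally, $3\zeta\le Cq\,e^{-c\sigma^2t/q^2}$.
\end{proof}

\section{Deferred analysis for Section~\ref{sec:six}}\label{app:six}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Let $n=k-1\le5$ and $d\ge32$. We bound $\Var f_k(R_k)$.

\medskip\noindent\textbf{Step 1: Approximate eigenvectors.}
Put $\Gamma=PH^{\otimes8}P$, $\psi_{il}=\phi_i\otimes\phi_l$, $\chi_i=H^{\otimes4}\phi_i$ and $\beta_{il}=4\epsilon_i\epsilon_l/d$. By Lemma~\ref{lem:eigen},
\[
\Gamma\psi_{il}=\beta_{il}\psi_{il}+r_{il},
\]
where $r_{il}$ is the restriction of $\chi_i\otimes\chi_l$ to the even words $(u,u')$ whose first half $u$ is not even. In particular, $r_{il}\perp\psi_{il}$. By~\eqref{eq:chi}, on the support of $r_{il}$ the word $u$ has four distinct letters with sum zero, and $u'$ is a rearrangement of $u$. For such $u$, the three differences in~\eqref{eq:chi} are distinct, so Bessel's inequality gives $\sum_l\chi_l(u)^2\le d^{-2}$. Since each $\chi_l$ is a symmetric unit tensor,
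\begin{equation}\label{eq:resid}
\sum_{i,l}\|r_{il}\|^2\le24\,d^{-2}\sum_i\|\chi_i\|^2\le24/d .
\end{equation}

\noindent\textbf{Step 2: A formula for the variance.}
We have $\E f_k(R_k)^2=\sum_{i,l}(\epsilon_i\epsilon_l)^n\langle\psi_{il},\Gamma^n\psi_{il}\rangle$ and $\mu_k^2=\sum_{i,l}(\epsilon_i\epsilon_l)^n\beta_{il}^n$. These are equal for $n\le1$, so assume $n\ge2$. Write
\[
x^n=\beta^n+n\beta^{n-1}(x-\beta)+(x-\beta)^2h_\beta(x),\qquad
h_\beta(x)=\sum_{a=0}^{n-2}(n-1-a)\beta^{n-2-a}x^a .
\]
The linear term contributes nothing because $r_{il}\perp\psi_{il}$. Hence
\begin{equation}\label{eq:var}
\Var f_k(R_k)=\sum_{i,l}(\epsilon_i\epsilon_l)^n\langle r_{il},h_{\beta_{il}}(\Gamma)\,r_{il}\rangle .
\end{equation}

\noindent\textbf{Step 3: The residuals are almost traceless.}
Let $\Omega=\sum_{a<b}\Omega_{ab}$ on eight positions. We bound its spectral gap by squaring, as in~\cite{knabe}. Projections for disjoint pairs commute. Each pair overlaps $12$ others, and $\|\Omega_{ab}\Omega_{bc}\|=1/d$ gives
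\[
\Omega_{ab}\Omega_{bc}+\Omega_{bc}\Omega_{ab}\succeq-(\Omega_{ab}+\Omega_{bc})/d .
\]
Thus $\Omega^2\succeq(1-12/d)\Omega$, and so $I-\Pi\preceq2\Omega$.

Suppose a word in the support of $r_{il}$ has the same letter at positions $a$ and $b$. That letter is the sum of the three distinct letters at the other six positions. Each sum in the trace over $a,b$ thus has at most one nonzero term, so $\|\Omega_{ab}r_{il}\|^2\le\|r_{il}\|^2/d$. There are $28$ pairs, and therefore
\begin{equation}\label{eq:almost}
\|(I-\Pi)r_{il}\|^2\le56\,\|r_{il}\|^2/d .
\end{equation}

\noindent\textbf{Step 4: Three contributions.}
Split the tensors of order eight into the $O(d)$-invariant tensors, the traceless tensors, and the orthogonal complement of both. The operator $\Gamma$ is an average of group elements, so it preserves each part. On a copy of $V_\lambda$ with $|\lambda|\ge1$, its norm is at most $\|A_{|\lambda|}(H)\|$.

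On the invariant tensors, $\Gamma$ is the identity. If $\Pi_0=\E U^{\otimes8}$ is their projection, then $\Pi_0r_{il}=(1-\beta_{il})\Pi_0\psi_{il}$. Schur orthogonality gives $\|\Pi_0\psi_{il}\|^2=\mathbf 1[i=l]/\dim V_{(4)}$. This part contributes $(1+\mathcal O(1/d))\nu$ to~\eqref{eq:var}.

On the traceless tensors, $\|\Gamma\|=\mathcal O(1/d)$ by Theorem~\ref{thm:damp}. By~\eqref{eq:resid}, they contribute $\mathcal O(d^{1-n})$.

On the third part, $|\lambda|\in\{2,4,6\}$ and so $\|\Gamma\|=\mathcal O(d^{-1/2})$. By~\eqref{eq:resid} and~\eqref{eq:almost}, it contributes $\mathcal O(d^{-1-n/2})$. Altogether,
\[
\Var f_k(R_k)\le(1+\mathcal O(1/d))\,\nu+\mathcal O(d^{1-n}+d^{-1-n/2}).
\]

\noindent\textbf{Step 5: Error probabilities.}
Recall that $\mu_k^2=\Theta(d^{2-n})$ and $\nu=\Theta(d^{-3})$. For $n\le4$, the variance is $\mathcal O(\mu_k^2/d)$ under both hypotheses, and Chebyshev's inequality applies. For $n=5$, both variances are at most $(1+o(1))\nu$, and $(\mu_6/2)^2/\nu\to32/3$. Cantelli's inequality bounds each error by $(1+32/3)^{-1}+o(1)=3/35+o(1)$.
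\end{proof}

\section{Deferred analysis for Section~\ref{sec:high}}\label{app:high}

We need a version of $A_j$ in which only part of the input word must be even. For $J\subseteq[j]$, let
\[
B_{j,J}(W)=P\,\Pi\,W^{\otimes j}P_J .
\]
Let $s\ge2$ be even and put $\Delta=d/s$. Call $W\in O(d)$ \emph{$s$-regular} if
\begin{enumerate}
\item[(a)] $\|B_{j,J}(W)\|\le\Delta^{-j/64}$ whenever $1\le j\le s$ and $|J|\ge j/4$, and
\item[(b)] every $s\times s$ submatrix of $W$ has norm at most $\Delta^{-3/8}$.
\end{enumerate}
Both conditions are unchanged when $W$ is multiplied on the right by a sign diagonal.

We will use the following observation twice. For $T\subseteq\F$, let $1_T$ be the coordinate projection. Let $I\subseteq J\subseteq[j]$ with $|I|=l\ge1$ and $j\le d$. If $Y$ acts only on the positions in $I$, and possibly on an auxiliary Hilbert space, then
\begin{equation}\label{eq:union}
\|P_JY\|^2\le(2ed/l)^{l/2}\max_{|T|\le j}\|1_T^{\otimes I}\,Y\|^2 .
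\end{equation}
Indeed, $P_JY$ is block diagonal in the subword $u$ on $J\setminus I$. In a word that is even on $J$, at most $l/2$ distinct letters occur on $I$ and not in $u$. So in the block of $u$ we have $P_J\preceq\sum_{T_0}1_{T_0\cup u}^{\otimes I}$, where $T_0$ ranges over the sets of $\lfloor l/2\rfloor$ letters. There are at most $(2ed/l)^{l/2}$ such sets.

\subsection{Damping by a fixed draw of a URR}

The next proof combines two standard tools. One is the comparison of Haar and Gaussian matrices through the polar decomposition~\cite{mp} (see~\cite{eklm} for a related coupling in higher degree). The other is the use of creation and annihilation operators to bound matrix-valued polynomials, in the spirit of~\cite{hp}.

\begin{lemma}[URR moments]\label{lem:haar}
There is an absolute constant $C_0$ such that, for all integers $j,p\ge1$ and all $J\subseteq[j]$ with $|J|\ge j/4$, the matrix $B=B_{j,J}(U)$ satisfies
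\[
\E\tr(B^\top B)^p\le d^j\,(C_0p^2j/d)^{pj/16}.
\]
\end{lemma}

\begin{proof}
Take $C_0=400(8e^4)^{16}$. Since $\|B\|\le1$, we may assume $C_0p^2j\le d$.

\medskip\noindent\textbf{Step 1: Passing to a Gaussian matrix.}
Let $G$ have independent $\mathcal N(0,1/d)$ entries, and let $X=P\,\Pi\,G^{\otimes j}P_J$. Write $G=SU$, where $S=(GG^\top)^{1/2}$ is independent of the URR $U$. The law of $S$ is invariant under orthogonal conjugation. Thus $L=\E S^{\otimes j}$ commutes with $O(d)$ and with permutations of the positions. It acts on each traceless component $V_\lambda\otimes S_\lambda$ as a scalar $c_\lambda$, and $\E[X\mid U]=LB$.

To bound $c_\lambda$, choose orthonormal $z_1,\dots,z_{d/2}\in\mathbb C^d$ with $z_a^\top z_b=0$ for all $a,b$, and let $Z_h=(z_1,\dots,z_h)$. Take the tensor product of $z_1\wedge\dots\wedge z_h$ over the column heights $h$ of $\lambda$. This tensor is traceless and has symmetry type $\lambda$, so it lies in the complexification of $V_\lambda\otimes S_\lambda$. Evaluating $L$ on it gives
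\[
c_\lambda=\E\prod_h\det(Z_h^*SZ_h).
\]
Concavity of the logarithm, applied in an eigenbasis of $Z_h^*SZ_h$, shows that $\log\det(Z_h^*SZ_h)\ge\tr Z_h^*(\log S)Z_h$. By invariance, $\E\log S=\kappa I$ with $\kappa=d^{-1}\E\log|\det G|$. The variable $d^d(\det G)^2$ is distributed as a product of chi-square variables $\chi_1^2,\dots,\chi_d^2$, and $\E\log(\chi_i^2/i)\ge\E\log\chi_1^2>-2$. Together with $d!\ge(d/e)^d$, this gives $\kappa\ge-2$. The column heights sum to $j$, so Jensen's inequality yields $c_\lambda\ge e^{-2j}$. Convexity of the Schatten $2p$-norm now gives
\begin{equation}\label{eq:gauss}
\E\tr(B^\top B)^p\le e^{4jp}\,\E\tr(X^\top X)^p .
\end{equation}

\noindent\textbf{Step 2: Normal ordering.}
On polynomials in $G$, with the Gaussian inner product, multiplication by $\sqrt d\,G_{xy}$ equals $a_{xy}+a_{xy}^*$. Here $a_{xy}$ differentiates in the variable $\sqrt d\,G_{xy}$ and lowers the Hermite degree by one. We have $[a_{xy},a^*_{x'y'}]=\mathbf 1[x=x',y=y']$, and $\sum a_{xy}^*a_{xy}$ multiplies by the Hermite degree. Let
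\[
\ba^+=\sum_{x,y}e_xe_y^\top\otimes a_{xy}^*,\qquad \ba^-=\sum_{x,y}e_xe_y^\top\otimes a_{xy}.
\]
A subscript indicates the tensor position acted on, and a set subscript indicates a product over positions. For $i\ne i'$, we have $[\ba_i^-,\ba_{i'}^+]=d\,\Omega_{ii'}$. This commutes with the factors at all other positions and is annihilated by $\Pi$. So, as a multiplication operator on tensor-valued polynomials,
\begin{equation}\label{eq:normal}
X=d^{-j/2}\sum_{I\subseteq[j]}\Pi\,P\,\ba_I^+\,\ba_{[j]\setminus I}^-\,P_J .
\end{equation}

\noindent\textbf{Step 3: One factor.}
Let $\psi=(\psi_y)_{y\in\F}$ have degree at most $n$, and let $T\subseteq\F$. By the commutation relation and Cauchy--Schwarz,
\begin{align*}
\|1_T\ba^+\psi\|^2&=|T|\,\|\psi\|^2+\sum_{x\in T}\sum_{y,y'}\langle a_{xy'}\psi_y,\,a_{xy}\psi_{y'}\rangle\\
&\le|T|\,\|\psi\|^2+\sum_{x,y,y'}\|a_{xy'}\psi_y\|^2\le(|T|+n)\|\psi\|^2 .
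\end{align*}
The adjoint $(\ba^-)^*$ is the operator $\ba^+$ built from $G^\top$, so it obeys the same bound. In particular, on degrees at most $(p+1)j$, the operators $\ba^\pm$ and their adjoints have squared norm at most $2d$.

\medskip\noindent\textbf{Step 4: All factors.}
Let $Q$ project onto degree at most $pj$, and multiply a term of~\eqref{eq:normal} by $Q$ on both sides. All intermediate degrees in this term, or in its adjoint, are at most $(p+1)j$.

If $|I|\ge j/8$, apply~\eqref{eq:union} to $P\ba_I^+$, with $l=|I|$. Otherwise $l=|J\setminus I|\ge j/8$. The adjoint of the term then begins with $P_J(\ba^-_{J\setminus I})^*$, and we apply~\eqref{eq:union} to that product. In both cases Step 3 bounds the squared norm of the term, including its prefactor, by
\[
d^{-j}\,(2ed/l)^{l/2}\,\bigl((p+2)j\bigr)^l\,(2d)^{j-l}
\le2^j(400p^2j/d)^{l/2}\le2^j(400p^2j/d)^{j/16}.
\]
There are $2^j$ terms, so $\|QXQ\|^2\le8^j(400p^2j/d)^{j/16}$.

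Finally, $\E\tr(X^\top X)^p=\sum_u\E\|\cdots X^\top Xe_u\|^2$, with $p$ alternating factors applied to each of the $d^j$ basis tensors. The degree never exceeds $pj$, so this sum is at most $d^j\|QXQ\|^{2p}$. Combining with~\eqref{eq:gauss} proves the lemma.
\end{proof}

\subsection{Low-degree pseudorandomness implies regularity}

\begin{lemma}[Inheriting regularity]\label{lem:inherit}
Fix $\delta\in(0,1)$, let $p=\lceil200/\delta\rceil$, and let $d$ be sufficiently large in terms of $\delta$. If $2\le s\le d^{1-\delta}$ is even and $\Adv_{2ps}(R)\le1$, then $R$ is $s$-regular with probability at least $1-d^{-2}$.
\end{lemma}

\begin{proof}
Note that $\Delta^p\ge d^{200}$. For (a), let $f=\tr(B^\top B)^p$ with $B=B_{j,J}(\cdot)$. This polynomial has degree at most $2ps$, and $f^2\le d^j\tr(B^\top B)^{2p}$. Lemma~\ref{lem:haar} and~\eqref{eq:transfer} give $\E f(R)\le2d^j(4C_0p^2/\Delta)^{pj/16}$. By Markov's inequality, $\|B_{j,J}(R)\|>\Delta^{-j/64}$ with probability at most
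\[
2\bigl(d\,(4C_0p^2)^{p/16}\Delta^{-p/32}\bigr)^j\le2d^{-5j}.
\]
Summing over $j$ and the at most $2^j$ sets $J$ gives $\mathcal O(d^{-5})$.

For (b), take a $1/4$-net of at most $9^s$ points in the unit sphere of each $s$-dimensional coordinate subspace. It suffices that $|\langle y,Rx\rangle|\le\frac12\Delta^{-3/8}$ for all pairs of net points, of which there are at most $(9d)^{2s}$. By~\eqref{eq:transfer} and~\eqref{eq:elem}, $\E\langle y,Rx\rangle^{2ps}\le2(2p/\Delta)^{ps}$. A given pair thus fails with probability at most $2(8p\Delta^{-1/4})^{ps}\le d^{-40s}$. A union bound completes the proof.
\end{proof}

\subsection{Regularity implies damping at higher orders}

\begin{lemma}[Splitting]\label{lem:split}
Let $W$ be $s$-regular, with $\Delta=d/s$ larger than a suitable absolute constant. Then $\|A_j(W)\|\le\Delta^{-j/1000}$ for all $1\le j\le s\Delta^{1/200}$.
\end{lemma}

\begin{proof}
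For $j\le s$, use (a) with $J=[j]$. Let $j>s$ be even and put $r=\lceil j/s\rceil$, so that $r\le\Delta^{1/128}$. Write $j=j_1+\dots+j_r$ with each $j_i$ even, positive and at most $s$.

\medskip\noindent\textbf{Step 1: Splitting the output word.}
Partition $[j]$ uniformly at random into classes $S_1,\dots,S_r$ of these sizes. A fixed perfect matching has every pair inside a class with probability
\[
\frac{\prod_i(j_i-1)!!}{(j-1)!!}\ge(er)^{-j/2},
\]
by~\eqref{eq:elem} and convexity of $x\log x$. Hence $P\preceq(er)^{j/2}\,\E\prod_iP_{S_i}$. A traceless tensor is also traceless within each class. So for some partition,
\begin{equation}\label{eq:split}
\|A_j(W)\|^2\le(er)^{j/2}\|YP\|^2,\qquad Y=\bigotimes_{i=1}^r\bigl(P\,\Pi\,W^{\otimes j_i}\bigr),
\end{equation}
where the $i$-th factor acts on $S_i$. Fix this partition.

We will cover the even input words by coordinate projections $Q$. Then $P\preceq\sum Q$, and so $\|YP\|^2=\|YPY^\top\|\le\sum\|YQ\|^2$. Given an even word, choose a matching on whose pairs it is constant. Let $J$ be the set of positions matched within their own class.

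\medskip\noindent\textbf{Step 2: Words with $|J|\ge j/2$.}
Such a word is kept by $Q=\prod_iP_{J\cap S_i}$, and there are at most $2^j$ such projections. The operator $YQ$ is the tensor product of the operators $B_{j_i,J\cap S_i}(W)$, each of norm at most one. The classes with $|J\cap S_i|\ge j_i/4$ contain at least $j/4$ positions in total. By (a), $\|YQ\|^2\le\Delta^{-j/128}$.

\medskip\noindent\textbf{Step 3: Words with $|J|<j/2$.}
Now more than $j/4$ pairs join different classes. A random union of classes separates each of them with probability $1/2$, so some union $I$ separates $l\ge j/8$ pairs. Let $I_1\subseteq I$ and $I_2\subseteq[j]\setminus I$ be their endpoints. Let $Q$ keep the words in which every letter on $I_1$ also occurs on $I_2$. It keeps the given word, and there are at most $4^j$ triples $(I,I_1,I_2)$.

Since $\prod_iP_{S_i}\preceq P_I$, we have $\|YQ\|\le\|P_IW^{\otimes j}Q\|=\|P_IW^{\otimes I}Q\|$. The last operator is block diagonal in the subword on $I_2$. In the block whose set of letters is $T'$, its norm is $\|P_I(W1_{T'})^{\otimes I_1}\|$. A submatrix of $W$ with at most $j$ rows and columns splits into at most $r\times r$ blocks of side at most $s$, so by (b) it has norm at most $r\Delta^{-3/8}$. Thus~\eqref{eq:union} gives
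\[
\|YQ\|^2\le(2ed/l)^{l/2}(r\Delta^{-3/8})^{2l}\le(7r^2\Delta^{-1/4})^l\le\Delta^{-l/8}\le\Delta^{-j/64}.
\]

\noindent\textbf{Step 4: Combining the cases.}
By~\eqref{eq:split} and $r\le\Delta^{1/128}$,
\[
\|A_j(W)\|^2\le(er)^{j/2}(2^j+4^j)\Delta^{-j/128}\le10^j\Delta^{-j/256}\le\Delta^{-j/500}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

\begin{proof}
For $\delta=0.9$, Theorem~\ref{thm:seven} with $k=9$ gives the claim without conditioning. It suffices to show that the claim for some $\delta\le0.9$, with $k$ RHTs, implies the claim for $\delta'=(1-\frac1{400})\delta$.

\medskip\noindent\textbf{Step 1: Typical blocks are regular.}
Let $p=\lceil200/\delta\rceil$, and let $s$ be the largest even integer with $2ps\le d^{1-\delta}$. Then $\Delta=d/s\ge d^\delta$, and $s\Delta^{1/200}\ge d^{1-\delta'}$ for large $d$. Apply Lemma~\ref{lem:inherit} to the law of $R_k$ given $\mathcal E$. Adding the probability that $\mathcal E$ fails, we find that $R_k$ is $s$-regular with probability $1-\mathcal O_\delta(d^{-2})$.

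\medskip\noindent\textbf{Step 2: Composing regular blocks.}
Let $n=1+\lceil2500/\delta\rceil$ and group the factors as
\[
R_{kn}=W_nD'_n\cdots W_1D'_1,
\]
where $W_iD'_i$ consists of $k$ consecutive RHTs and $D_i'$ is its first sign diagonal. Let $\mathcal E'$ be the event that every $W_i$ is $s$-regular. By Step 1 it has probability $1-\mathcal O_\delta(d^{-2})$. The diagonals $D'_1,\dots,D'_n$ are independent of $W_1,\dots,W_n$.

Fix any regular $W_1,\dots,W_n$. Bound the squared Frobenius norm in Lemma~\ref{lem:parseval} by $d^j$ times the squared operator norm. For $t=d^{1-\delta'}$, Lemma~\ref{lem:split} gives
\[
\Adv_t(R_{kn}\mid W_1,\dots,W_n)^2\le\sum_{1\le j\le t}(2d^2)^j\,\Delta^{-(n-1)j/500}\le\sum_{j\ge1}(2d^{-3})^j\le d^{-2}.
\]
By convexity of the advantage, $\Adv_t(R_{kn}\mid\mathcal E')\le1/d$, which is the claim for $\delta'$.

A small target $\delta$ is reached after $\mathcal O(\log(1/\delta))$ such stages, each of which multiplies $k$ by $\mathcal O(1/\delta)$.
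\end{proof}

\end{document}
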